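# Averaged Jensen Divergences and Infinite Divisibility

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bregman divergence is usually symmetrized in one of two ways. Adding it to its reverse gives a squared metric only for quadratic generators, while comparing both arguments with their midpoint gives a squared Hilbert space distance exactly for cumulants of infinitely divisible distributions. These are the extremes of one family, obtained by averaging skew Jensen divergences against a symmetric weight on $[0,1]$. In this paper, we ask whether another weight can produce Hilbertian metrics from new convex functions. We show that none can: in every dimension and for every weight, a Hilbert space embedding forces infinite divisibility. We then determine all admissible generators for the beta weights, and all pairs of a weight and a generator that embed in finite dimension.

## 1 Introduction

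Bregman divergences supply a distortion measure for every differentiable convex function, and are widely used in clustering [2]. Many algorithms, however, need a metric, and kernel methods need one that embeds in a Hilbert space. It is therefore useful to know which Bregman divergences can be symmetrized into such metrics.

Acharyya, Banerjee and Boley [1] examine two symmetrizations. The first adds the divergence to its reverse, and needs two correction terms to become a squared metric. The second, the Jensen-Bregman (JB) divergence, compares both points with their midpoint. It is a squared Hilbert space distance exactly when the generator is the cumulant of an infinitely divisible distribution, a result that builds on work of Widder [19] and Devinatz [7]. In [1] this is phrased as a criterion for the triangle inequality, but the two properties differ. The JB divergences of the log-determinant and of the von Neumann entropy are squared metrics that are not Hilbertian [17, 18, 21]. For univariate generators, the triangle inequality is characterized by Chen, Chen and Rao [6].

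The two symmetrizations are joined by the skew Jensen divergences [20, 14], which measure the gap between a convex function and its chord at a position $t\in[0,1]$. Averaging over $t$ against any symmetric weight gives what we call an Averaged Jensen (AJ) divergence. The endpoints give the first symmetrization, the midpoint gives the second, and two-point weights give a family studied by Nielsen [13]. This suggests a question that, to our knowledge, has not been considered. Is infinite divisibility an accident of the midpoint, so that a weight tuned to the generator could succeed where the midpoint fails?

Our main result is that no weight enlarges the class. If any AJ divergence of a convex function is Hilbertian, then the function is an infinitely divisible cumulant. In one variable, this says that a continuous function $h$ is the Laplace transform of a positive measure as soon as the kernel
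$$\int h((1-t)x+ty)\,d\sigma(t)$$
is positive definite for some symmetric probability measure $\sigma$. For the midpoint this is the Bernstein-Widder theorem [19], and for the uniform weight it follows from Loewner's theorem [9]. The implication does not hold one finite configuration at a time: we give an example where it fails for sets of four points.

Other weights do give new metrics for smaller classes of generators. We identify these classes for all beta weights and, up to closure, the weights on $(0,1)$ that admit a non-quadratic generator. Since a finite dimensional embedding lets ordinary k-means replace kernel k-means, we also classify the AJ divergences that have one. This rests on a finite rank extension of Lukacs' characterization of the gamma distribution [10].

Section 2 collects background material. Section 3 defines AJ divergences and studies the triangle inequality. Section 4 proves the main result, Section 5 constructs Hilbertian divergences from other weights, and Section 6 treats finite dimensional embeddings. We conclude in Section 7.

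## 2 Background

We recall here the facts about divergences, kernels and infinite divisibility that the proofs use.

### 2.1 Bregman and Skew Jensen Divergences

Throughout, $\Theta\subseteq\mathbb R^d$ is open and convex, and is translated so that $0\in\Theta$. The generator $\phi:\Theta\to\mathbb R$ is convex and differentiable. We write $H$ for its Hessian when this exists, and call $\phi$ *quadratic* if it is a polynomial of degree at most two.

The Bregman divergence is $d_\phi(x,y)=\phi(x)-\phi(y)-\langle x-y,\nabla\phi(y)\rangle$. The skew Jensen divergence is
$$J^t_\phi(x,y)=\frac{(1-t)\phi(x)+t\phi(y)-\phi((1-t)x+ty)}{t(1-t)},\qquad 0<t<1. \tag{2.1}$$
It extends continuously in $t$, with $J^0_\phi(x,y)=d_\phi(y,x)$ and $J^1_\phi(x,y)=d_\phi(x,y)$. The JB divergence is $\Delta_\phi=\frac14J^{1/2}_\phi$.

### 2.2 Positive Definite Kernels

A kernel $k$ is *positive definite* (PD) if all finite matrices $[k(z_i,z_j)]$ are positive semidefinite. Its *rank* is the supremum of their ranks. Applying the same limits of finite linear combinations, such as derivatives or integrals, in both arguments preserves the PD property and does not increase the rank.

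A symmetric function $D$ on $\Theta\times\Theta$ that vanishes on the diagonal is *Hilbertian* if $D(x,y)=\|\Phi(x)-\Phi(y)\|^2$ for a map $\Phi$ into a real Hilbert space.

**Theorem 1 ([16])** *$D$ is Hilbertian iff $G(x,y)=\frac12\big(D(x,0)+D(0,y)-D(x,y)\big)$ is PD. The least dimension of the Hilbert space is then the rank of $G$.*

Positivity survives analytic continuation. This is classical (see, e.g., [5]), and we include a proof of the form we need.

**Lemma 1** *Let $U\subseteq\mathbb C^d$ be open and connected, and let $k(z,w)$ be holomorphic in $z\in U$ and antiholomorphic in $w\in U$. If $k$ is PD on a nonempty open subset $E$ of $U\cap\mathbb R^d$, then it is PD on $U$.*

*Proof.* Given finitely many points, choose a connected open set $V$, with compact closure in $U$, that contains them and meets $E$. The integral operator $T$ with kernel $k$ is bounded on the space of square integrable holomorphic functions on $V$. If $e_z$ represents evaluation at $z$ in this space, then $\langle Te_w,e_z\rangle=k(z,w)$. By the identity theorem, the $e_x$ with $x\in E\cap V$ span a dense subspace. Hence $T\ge0$. ∎

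We also use two representation theorems. By the Bernstein-Widder theorem [19, Chapter VI], a continuous function $\alpha$ on $(0,\infty)$ with $\alpha(u+v)$ PD is the Laplace transform of a positive measure on $\mathbb R$. By the Bochner-Schwartz theorem, a positive definite distribution on $\mathbb R$ is the Fourier transform of a positive tempered measure.

### 2.3 Infinitely Divisible Distributions

We call $\phi$ an *infinitely divisible cumulant* if $e^{\phi-\phi(0)}$ is, on $\Theta$, the Laplace transform of an infinitely divisible distribution. By the Lévy-Khintchine formula [15, Theorems 8.1 and 25.17], this holds iff $\phi$ is smooth and
$$H(x)=A+\int rr^Te^{\langle x,r\rangle}\,d\nu(r),\qquad x\in\Theta, \tag{2.2}$$
where $A$ is positive semidefinite, $\nu$ is a positive measure on $\mathbb R^d\setminus\{0\}$, and the integral converges. In that case $\operatorname{tr}H$ is the Laplace transform of the finite measure
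$$\mu_\phi=(\operatorname{tr}A)\,\delta_0+|r|^2\nu .$$
Convergence of such integrals will come from the following fact.

**Theorem 2 ([11, Theorem 7.1.1])** *Let $\mu$ be a finite positive measure on $\mathbb R$, and $I$ an open interval containing $0$. If $\int e^{iyr}d\mu(r)=F(iy)$ for all real $y$, with $F$ holomorphic on $I+i\mathbb R$, then $\int e^{xr}d\mu(r)<\infty$ for all $x\in I$.*

## 3 Averaged Jensen Divergences and Metrics

A *weight* is a probability measure $\sigma$ on $[0,1]$ that is invariant under $t\mapsto1-t$. The AJ divergence with weight $\sigma$ is
$$D^\sigma_\phi(x,y)=2\int J^t_\phi(x,y)\,d\sigma(t). \tag{3.3}$$
It is symmetric and nonnegative, and it is positive for $x\ne y$ when $\phi$ is strictly convex. The *endpoint weight* $\frac12(\delta_0+\delta_1)$ gives $d_\phi(x,y)+d_\phi(y,x)$, and the *midpoint weight* $\delta_{1/2}$ gives $8\Delta_\phi$. We write
$$\ell(t)=\log\frac{1-t}{t},\qquad s_n=\int (t(1-t))^n\,d\sigma(t).$$
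Note that $s_{n+1}\le s_n/4$, and that $\int(1-t)^{n+1}t^n\,d\sigma=s_n/2$ by symmetry.

Let $\phi_\epsilon$ denote the convolution of $\phi$ with a smooth probability density supported in the ball of radius $\epsilon$. Its AJ divergence is an average of translates of $D^\sigma_\phi$. It therefore inherits the Hilbertian property and, by Minkowski's inequality, the triangle inequality for the square root.

**Lemma 2** *For $\phi\in C^2$, let*
$$K(x,y)=\int H((1-t)x+ty)\,d\sigma(t). \tag{3.4}$$
*Then $D^\sigma_\phi$ is Hilbertian iff $K$ is PD, meaning that $\langle v,K(x,y)w\rangle$ is a PD kernel in the pairs $(x,v)$ and $(y,w)$. The least dimension of an embedding is the rank of this kernel.*

*Proof.* For each $t\in[0,1]$, the mixed derivative of $J^t_\phi$ in $x$ and $y$ is $-H((1-t)x+ty)$. Hence $K$ is the mixed derivative of the kernel $G$ of Theorem 1, and conversely
$$G(x,y)=\int_0^1\!\!\int_0^1\langle x,K(ax,a'y)\,y\rangle\,da\,da'.$$
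So either kernel is PD iff the other is, and their ranks agree. ∎

For smooth $\phi$ and a fixed direction $v$, put $g_n=\partial_v^{n+2}\phi$. Differentiating $\langle v,K(x,y)v\rangle$ along $v$, $m$ times in $x$ and $n$ times in $y$, gives
$$k_{mn}(x,y)=\int(1-t)^mt^n\,g_{m+n}((1-t)x+ty)\,d\sigma(t). \tag{3.5}$$
The triangle inequality already favors the midpoint.

**Theorem 3** *Suppose that $\sqrt{D^\sigma_\phi}$ satisfies the triangle inequality.*

*(i) If $d=1$, then so does $\sqrt{\Delta_\phi}$.*

*(ii) If $\sigma$ is the endpoint weight, or if $\Theta=\mathbb R^d$ and $\sigma\ne\delta_{1/2}$, then $\phi$ is quadratic.*

*Proof.* The conclusions pass to pointwise limits. Replacing $\phi$ by $\phi_\epsilon+\epsilon|x|^2$, we may assume that $\phi$ is smooth and that its second derivative $h$ along any line is positive.

Any three points of a metric space embed in the plane. So on three points, $-D^\sigma_\phi/2$ is a positive semidefinite form on coefficient vectors of sum zero. Apply this to the first and second difference quotients at $x-\delta v,\ x,\ x+\delta v$, and let $\delta\to0$. This shows that
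$$[k_{mn}(x,x)]_{m,n=0}^1=\begin{pmatrix}h&h'/2\\ h'/2&s_1h''\end{pmatrix}$$
is positive semidefinite. For the endpoint weight $s_1=0$, so $h'=0$. Otherwise
$$hh''\ge(1+\kappa)h'^2,\qquad \kappa=\frac1{4s_1}-1\ge0. \tag{3.6}$$
In both cases $\log h$ is convex. For $d=1$ this is the criterion of [6] for $\sqrt{\Delta_\phi}$ to be a metric, which proves (i).

If $\sigma\ne\delta_{1/2}$, then $\kappa>0$, and (3.6) says that $h^{-\kappa}$ is concave. A positive concave function on a whole line is constant. Thus in both cases of (ii), $\partial_v^3\phi=0$ for all $v$. ∎

One might hope to extend (i) from three points to $n$ points, and so reach Hilbert space embeddings. This fails for $n=4$.

**Example 1** Let $\phi''(x)=1+x+x^2+x^3+\frac{13}{16}x^4$ near $0$, and let $\sigma=\frac34\delta_{1/2}+\frac18(\delta_0+\delta_1)$. On four distinct points, the divided differences of orders $1,2,3$ form a basis of the coefficient vectors of sum zero. As the points tend to $0$, the matrix of $-D^\sigma_\phi/2$ in this basis tends to $[k_{mn}(0,0)]_{m,n=0}^2$, up to a fixed diagonal scaling. For $\sigma$ and for $\delta_{1/2}$, the matrices $[2^{m+n}k_{mn}(0,0)]$ are respectively
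$$\begin{pmatrix}1&1&5/2\\1&3/2&9/2\\5/2&9/2&117/8\end{pmatrix},\qquad\begin{pmatrix}1&1&2\\1&2&6\\2&6&39/2\end{pmatrix}.$$
The first has leading minors $1,\frac12,\frac3{16}$, and the second has determinant $-\frac12$. So on a short interval every four points embed in Euclidean space under $\sqrt{D^\sigma_\phi}$, while no four distinct points do under $\sqrt{\Delta_\phi}$.

## 4 Hilbertian Metrics and Infinite Divisibility

In this section, we show that the implication is restored when the whole domain embeds. For a finite measure $\mu$ on $\mathbb R^d$ and bounded Borel functions $f_1,f_2$, define
$$Q_\mu(f_1,f_2)=\iint f_1((1-t)r)\,\overline{f_2(tr)}\;d\mu(r)\,d\sigma(t). \tag{4.7}$$
When $\mu=\mu_\phi$, this form measures the correlation between the two pieces obtained by cutting a jump $r$ at a random position $t$.

**Theorem 4** *Let $\sigma$ be any weight. If $D^\sigma_\phi$ is Hilbertian, then $\phi$ is an infinitely divisible cumulant and $Q_{\mu_\phi}$ is positive semidefinite. If $\sigma$ has no atoms at $0$ and $1$, the converse also holds.*

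The proof has two parts. We first continue $\phi$ to complex arguments, with a Hessian that is bounded in the imaginary directions and so has a Fourier transform. We then use the multipliers $|r|^{i\xi}$ to concentrate the weight at $t=1/2$. The first part begins with Bernstein's argument that nonnegative even derivatives force analyticity.

**Lemma 3** *Suppose that $\sigma((0,1))>0$ and $D^\sigma_\phi$ is Hilbertian. Then $\phi$ extends holomorphically to $\Theta+i\mathbb R^d$, and $|\partial_v^2\phi(x+iy)|\le\partial_v^2\phi(x)$ for all $x\in\Theta$ and $y,v\in\mathbb R^d$.*

*Proof.* Fix an open convex set $\Theta'\ni0$ with compact closure in $\Theta$. Let $U_0=\Theta'$, and for $R>0$ let $U_R=\{x+iy:x\in\Theta',\ |y|<R\}$.

*Step 1: an estimate.* Suppose that $R=0$ and $\phi$ is smooth, or that $R>0$ and $\phi$ is holomorphic on $U_R$. We claim that for $z=x+iy\in U_R$ and $n\ge0$,
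$$|g_{2n}(z)|\le g_{2n}(x),\qquad |g_{2n+1}(z)|^2\le g_{2n}(x)\,g_{2n+2}(x). \tag{4.8}$$

Extend (3.5) to $k_{mn}(z,w)$ by using the argument $(1-t)z+t\bar w$. By Lemmas 1 and 2, $k_{00}$ is PD on $U_R$. Hence $k_{nn}(z,z)\ge0$ and
$$|k_{mn}(z,w)|^2\le k_{mm}(z,z)\,k_{nn}(w,w).$$
All $s_n$ are positive, so in particular $g_{2n}(x)\ge0$.

Now take $w=\bar z$. We have $k_{nn}(z,\bar z)=s_ng_{2n}(z)$, and $k_{nn}(\bar z,\bar z)=k_{nn}(z,z)$ by symmetry of $\sigma$. Therefore
$$s_n|g_{2n}(z)|\le k_{nn}(z,z)\le\int(t(1-t))^n\,\big|g_{2n}(x+i(1-2t)y)\big|\,d\sigma(t).$$
Among the maximizers of $a\mapsto|g_{2n}(x+iay)|$ on $[-1,1]$, choose one with $|a|$ least, and apply this inequality at $x+iay$. If $a\ne0$, the modulus in the integrand is strictly below the maximum for every $t\in(0,1)$, which is a contradiction. So $a=0$. This gives the first half of (4.8), and also $k_{nn}(z,z)\le s_ng_{2n}(x)$. The second half follows from $k_{n+1,n}(z,\bar z)=\frac12s_ng_{2n+1}(z)$ and $s_{n+1}\le s_n/4$.

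*Step 2: analyticity.* Apply Step 1 with $R=0$ to $\phi_\epsilon$, on a fixed convex set containing the closed $\delta$-neighborhood of $\Theta'$, for a small $\delta>0$. The even derivatives of $\phi_\epsilon$ along a unit vector $v$ are nonnegative. For $x\in\Theta'$ and $n\ge1$, Taylor's formula therefore gives
$$\frac{2\delta^{2n}}{(2n)!}\,\partial_v^{2n}\phi_\epsilon(x)\le\phi_\epsilon(x+\delta v)+\phi_\epsilon(x-\delta v)-2\phi_\epsilon(x).$$
The right side is bounded uniformly in $x$, $v$ and small $\epsilon$. Together with (4.8), this yields $|\partial_v^n\phi_\epsilon(x)|\le C\,n!\,\delta^{-n}$ for all $n\ge2$. By polarization, every partial derivative of order $n$ is bounded by $C\,n!\,(e/\delta)^n$.

Letting $\epsilon\to0$, we find that $\phi$ is smooth on $\Theta'$ with the same bounds. Hence it is real analytic, and its Taylor series at each point converges on the complex ball of radius $\eta=\delta/(ed)$.

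*Step 3: continuation.* Whenever $\phi$ has been extended to $U_R$, (4.8) gives the same derivative bounds throughout $U_R$. So its Taylor series at every point of $U_R$ converges on the ball of radius $\eta$. If two such balls meet, their intersection is convex and contains the midpoint of their centers, which lies in $U_R$. The two series therefore agree, and $\phi$ extends to $U_{R+\eta}$.

Since $\eta$ does not depend on $R$, we reach $\Theta'+i\mathbb R^d$. Exhausting $\Theta$ by sets $\Theta'$ gives the extension, and the stated bound is (4.8) with $n=0$. ∎

**Lemma 4** *Suppose that $\sigma((0,1))>0$. Let $g:\mathbb R^d\to\mathbb C$ be bounded and continuous, and suppose that the kernel $\int g((1-t)y-ty')\,d\sigma(t)$ is PD on $\mathbb R^d$. Then $g(y)=\int e^{i\langle y,r\rangle}d\mu(r)$ for a finite positive measure $\mu$, and $Q_\mu$ is positive semidefinite.*

*Proof.* Write a Schwartz function as $f(r)=\int a(y)e^{i\langle y,r\rangle}dy$, and define a tempered distribution $\mu$ by $\langle\mu,f\rangle=\int a(y)g(y)\,dy$. Let
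$$F_{f_1,f_2}(t)=\big\langle\mu,\ f_1((1-t)\,\cdot)\,\overline{f_2(t\,\cdot)}\big\rangle=\iint a_1(y)\overline{a_2(y')}\,g((1-t)y-ty')\,dy\,dy'.$$
This is continuous in $t$, and the hypothesis gives $\int F_{f,f}\,d\sigma\ge0$.

*Step 1: away from the origin.* Let $f\in C_c^\infty(\mathbb R^d\setminus\{0\})$, so that $F_{f,f}$ vanishes near $0$ and $1$. Replacing $f$ by $|r|^{i\xi}f$ multiplies $F_{f,f}(t)$ by $e^{i\xi\ell(t)}$. Thus
$$P(\xi)=\int e^{i\xi\ell(t)}F_{f,f}(t)\,d\sigma(t)\ge0\qquad\text{for all }\xi\in\mathbb R.$$
The function $\Lambda_\epsilon(s)=\max(1-|s|/\epsilon,0)$ equals $\int e^{i\xi s}p_\epsilon(\xi)\,d\xi$, where the Fejér kernel $p_\epsilon$ is positive almost everywhere. Hence
$$\int\Lambda_\epsilon(\ell(t))\,F_{f,f}(t)\,d\sigma(t)=\int P(\xi)\,p_\epsilon(\xi)\,d\xi\ \ge\ 0. \tag{4.9}$$

Suppose first that $\frac12\in\operatorname{supp}\sigma$. Divide (4.9) by $\int\Lambda_\epsilon(\ell)\,d\sigma>0$ and let $\epsilon\to0$. We obtain $\langle\mu,|f(\cdot/2)|^2\rangle\ge0$. Every nonnegative test function $\psi$ is a limit of the smooth squares $\chi^2(\psi+\epsilon)$, where $\chi$ is a cutoff equal to $1$ on its support. So $\mu$ is a positive measure on $\mathbb R^d\setminus\{0\}$.

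Suppose next that $\frac12\notin\operatorname{supp}\sigma$. Then (4.9) vanishes for small $\epsilon$, so $P\equiv0$. Fix $t_0\in(0,1)\cap\operatorname{supp}\sigma$. By uniqueness of Fourier transforms, $F_{f,f}(t_0)=0$ for all such $f$, and by polarization $F_{f_1,f_2}(t_0)=0$. Taking $f_2$ to be a suitable cutoff shows that $\mu=0$ on $\mathbb R^d\setminus\{0\}$.

In both cases, $\mu$ restricts to a positive measure $\mu_1$ away from the origin.

*Step 2: at the origin.* Let $\chi$ be a radially nonincreasing test function equal to $1$ near $0$, and let $\chi_R=\chi(\cdot/R)$. Since $g$ is bounded, $\langle\mu,\chi_R\rangle$ is bounded over all $R>0$. Testing with $\chi_R-\chi_{1/R}$ as $R\to\infty$ shows that $\mu_1$ is finite.

The distribution $\mu-\mu_1$ is supported at $0$ and has a bounded Fourier transform, so it equals $c\delta_0$. Thus $\mu$ is a finite complex measure. The inequality $Q_\mu(f,f)\ge0$ extends from Schwartz functions to bounded Borel functions, because Schwartz functions are dense in $L^2$ of any finite measure. Finally, $c=Q_\mu(1_{\{0\}},1_{\{0\}})\ge0$. ∎

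*Proof of Theorem 4.* Let $D^\sigma_\phi$ be Hilbertian. For the endpoint weight, $\phi$ is quadratic by Theorem 3, and the conclusion is immediate. So assume $\sigma((0,1))>0$.

By Lemma 3, $g(y)=\partial_v^2\phi(iy)$ is bounded. By Lemmas 1 and 2, the kernel
$$k_{00}(iy,iy')=\int g((1-t)y-ty')\,d\sigma(t)$$
is PD. Lemma 4 therefore applies for every $v$. By polarization, $H(iy)=\int e^{i\langle y,r\rangle}dM(r)$ for a finite measure $M$ with values in the real positive semidefinite matrices. Summing over a basis of directions $v$ shows that $Q_\mu$ is positive semidefinite for $\mu=\operatorname{tr}M$.

The symmetry of the third derivatives of $\phi$ gives $r_lM_{jk}=r_jM_{lk}$. Hence
$$|r|^2M_{jk}=\sum_l r_jr_lM_{lk}=r_jr_k\,\mu .$$
It follows that $M=A\delta_0+rr^T\nu$, where $A=M(\{0\})$ and $\nu=|r|^{-2}\mu$ away from $0$.

For $x\in\Theta$, the function $\zeta\mapsto\operatorname{tr}H(\zeta x)$ is holomorphic on an open vertical strip containing $[0,1]$. Theorem 2, applied to the image of $\mu$ under $r\mapsto\langle x,r\rangle$, gives $\int e^{\langle x,r\rangle}d\mu<\infty$. Both sides of (2.2) are now holomorphic on $\Theta+i\mathbb R^d$ and agree on $i\mathbb R^d$. So (2.2) holds, and $\mu=\mu_\phi$.

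For the converse, take finitely many points $x_j\in\Theta$ and vectors $v_j$. Set $f(0)=0$, and $f(r)=\sum_j\langle v_j,r/|r|\rangle e^{\langle x_j,r\rangle}$ for $r\neq0$. Since $\sigma$ has no endpoint atoms, (2.2) gives
$$\sum_{j,k}\langle v_j,K(x_j,x_k)v_k\rangle=\Big\langle\sum_jv_j,\ A\sum_jv_j\Big\rangle+Q_{\mu_\phi}(f,f).$$
The last term is nonnegative by truncation of $f$, since its integrand is dominated by a multiple of $\sum_je^{\langle x_j,r\rangle}$. Lemma 2 completes the proof. ∎

For the midpoint weight, $Q_\mu(f,f)=\int|f(r/2)|^2d\mu$ is always nonnegative. This answers our question.

**Corollary 1** *The following are equivalent: (i) $D^\sigma_\phi$ is Hilbertian for some weight $\sigma$; (ii) $\Delta_\phi$ is Hilbertian; (iii) $\phi$ is an infinitely divisible cumulant.*

The midpoint is also the only weight that serves all such cumulants, as Theorem 3 shows for $\phi(x)=e^x$ on $\mathbb R$.

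**Example 2** No AJ divergence of the logistic function $\log(1+e^x)$ is Hilbertian, since a nondegenerate Bernoulli distribution is not infinitely divisible. The same holds for $-\log\det X$ and $\operatorname{tr}X\log X$ on the positive definite Hermitian matrices of any size $n\ge2$, since their JB divergences are not Hilbertian [17, 21].

## 5 Hilbertian Metrics from Other Weights

We now ask what the other weights can do. The constructions rest on Euler's beta integral. For $b,p,q>0$ and real $\xi$, it gives
$$\int_0^1\frac{e^{i\xi\ell(t)}\,(t(1-t))^{b-1}}{((1-t)p+tq)^{2b}}\,dt=\frac{|\Gamma(b+i\xi)|^2}{\Gamma(2b)}\;p^{-b-i\xi}\,q^{-b+i\xi}. \tag{5.10}$$
Let $\beta_b$ be the weight with density proportional to $(t(1-t))^{b-1}$. Let $\Theta^\circ=\{\lambda:\langle\lambda,x\rangle\le1\text{ for all }x\in\Theta\}$. This set is compact, and the defining inequalities are strict because $\Theta$ is open.

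**Theorem 5** *$D^{\beta_b}_\phi$ is Hilbertian iff*
$$H(x)=A+\int\frac{\lambda\lambda^T}{(1-\langle\lambda,x\rangle)^{2b}}\,d\rho(\lambda),\qquad x\in\Theta, \tag{5.11}$$
*where $A$ is positive semidefinite and $\rho$ is a positive measure on $\Theta^\circ\setminus\{0\}$ with $\int|\lambda|^2d\rho<\infty$.*

*Proof.* For the 'if' part, (5.10) with $\xi=0$ gives
$$K(x,y)=A+\int\lambda\lambda^T(1-\langle\lambda,x\rangle)^{-b}(1-\langle\lambda,y\rangle)^{-b}\,d\rho(\lambda),$$
which is PD.

For the 'only if' part we work with Taylor coefficients, as in the proof of Loewner's theorem by Bendat and Sherman [3]. By Theorem 4, $H=\sum_nH_n$ near $0$, with $H_n$ homogeneous of degree $n$. Let $H_{mn}(x,y)$ be the part of $H_{m+n}(x+y)$ of degree $m$ in $x$ and $n$ in $y$. Writing $(a)_n=\Gamma(a+n)/\Gamma(a)$, we have near the origin
$$K(x,y)=\sum_{m,n}\frac{(b)_m(b)_n}{(2b)_{m+n}}\,H_{mn}(x,y).$$

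The series $\tilde H=\sum_nH_n/(2b)_n$ is entire, and is the Hessian of an entire function. The kernel $\tilde H((x+y)/2)$ is obtained from $K$ by multiplying the $(m,n)$ term by $c_mc_n$, where $c_m=2^{-m}/(b)_m$. Its partial sum over $m,n\le N$ arises by applying
$$F\mapsto\sum_{m\le N}\frac{c_m}{m!}\,\frac{d^m}{da^m}F(ax)\Big|_{a=0}$$
in both arguments of $K$. So the partial sums and their limit are PD on $\mathbb R^d$. Theorem 4 for the midpoint weight now gives $\tilde H(x)=A+\int\lambda\lambda^Te^{\langle\lambda,x\rangle}d\rho(\lambda)$.

Let $\gamma$ be the gamma distribution with shape $2b$, whose moments are $(2b)_n$. Termwise integration gives $H(x)=\int\tilde H(sx)\,d\gamma(s)$ near $0$. Take traces and use uniqueness of Laplace transforms. Away from $0$, the measure $\mu_\phi$ is then the image of $|\lambda|^2\rho\otimes\gamma$ under $(\lambda,s)\mapsto s\lambda$.

The Laplace transform of $\mu_\phi$ is finite at each $x\in\Theta$, which forces $\langle\lambda,x\rangle<1$ for $\rho$-almost every $\lambda$. Using a countable dense set of $x$, we see that $\rho$ is carried by $\Theta^\circ$. Integrating over $s$ gives (5.11) near $0$, and analyticity extends it to $\Theta$. ∎

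**Example 3** For the uniform weight and $d=1$, $K$ is the Loewner kernel $(\phi'(x)-\phi'(y))/(x-y)$, and Theorem 5 is Loewner's representation
$$\phi'(x)=\phi'(0)+Ax+\int\frac{\lambda^2x}{1-\lambda x}\,d\rho(\lambda).$$
Here $\phi$ is the cumulant of an extended generalized gamma convolution [4]. The same formula describes the $R$-transforms of compactly supported freely infinitely divisible laws [12, Lecture 13]. Thus the uniform weight is related to free infinite divisibility as the midpoint is to the classical notion.

**Example 4** Let $\phi''(x)=x^{-p}$ on $(0,\infty)$, with $p>0$. Then $D^{\beta_b}_\phi$ is Hilbertian iff $b\ge p/2$. Indeed, for $b<p/2$ even (3.6) fails, because $\kappa=1/(2b)$. For $b=p/2$, $\phi''$ has the form (5.11) about the point $1$. For $b>p/2$ it does too, since $(1+z)^{-p}$ is the mean of $(1+zB)^{-2b}$ for $B\sim\mathrm{Beta}(p,2b-p)$. At the threshold, the I-divergence and the Itakura-Saito divergence become
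$$D^{\beta_{1/2}}_{x\log x}(x,y)=4(\sqrt x-\sqrt y)^2,\qquad D^{\beta_1}_{-\log x}(x,y)=(\log x-\log y)^2 .$$

Call a weight *admissible* if it makes some non-quadratic generator Hilbertian, on some domain. Admissibility is governed by the real, even function
$$\hat\sigma(\xi)=\int_{(0,1)}e^{i\xi\ell(t)}\,d\sigma(t).$$

**Theorem 6** *If $\sigma$ is admissible, then $\hat\sigma>0$ everywhere. Conversely, suppose that $\sigma$ has no endpoint atoms and $\hat\sigma\ge0$. Then for each $b>0$, the weight $\sigma_b$ proportional to $(t(1-t))^b\sigma$ makes every generator (5.11) Hilbertian. Consequently, among weights on $(0,1)$, the weak closure of the admissible weights is $\{\sigma:\hat\sigma\ge0\}$.*

*Proof.* Let $D^\sigma_\phi$ be Hilbertian with $\phi$ not quadratic. Then $\sigma((0,1))>0$, and $\mu=\mu_\phi$ has mass away from $0$. For $f=|r|^{i\xi}1_{\{r\ne0\}}$, Theorem 4 gives
$$0\le Q_\mu(f,f)=\hat\sigma(\xi)\,\mu(\{r\ne0\}).$$
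Suppose that $\hat\sigma(\xi)=0$. Since $\mu$ has all moments, the Cauchy-Schwarz inequality and truncation give, for every $n\ge1$,
$$0=Q_\mu(f,|r|^nf)=\int|r|^nd\mu\cdot\int_{(0,1)}t^ne^{i\xi\ell(t)}\,d\sigma(t).$$
A finite measure on $[0,1]$ is determined by its moments. So $\sigma((0,1))=0$, a contradiction.

For the converse, (5.10) is a Fourier transform in the variable $s=\ell(t)$, since $|ds|=dt/(t(1-t))$. Inverting it and integrating against $\sigma$ gives
$$\int\frac{(t(1-t))^b\,d\sigma(t)}{((1-t)p+tq)^{2b}}=\frac1{2\pi}\int\hat\sigma(\xi)\,\frac{|\Gamma(b+i\xi)|^2}{\Gamma(2b)}\,p^{-b-i\xi}q^{-b+i\xi}\,d\xi .$$
This kernel is PD in $(p,q)$. Substituting $p=1-\langle\lambda,x\rangle$ and $q=1-\langle\lambda,y\rangle$ shows that the kernel $K$ of $\sigma_b$ is PD. Finally, $\sigma_b\to\sigma$ as $b\to0$, and the condition $\hat\sigma\ge0$ is weakly closed. ∎

In particular, the two-point weights $\frac12(\delta_a+\delta_{1-a})$ of [13] are admissible only for $a=1/2$.

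## 6 Finite Dimensional Embeddings

The corrected symmetrization of [1] embeds in $\mathbb R^{2d}$, so k-means can be run directly on explicit features. We determine when an AJ divergence has this advantage.

**Theorem 7** *Suppose that $\phi$ is not quadratic. Then $\sqrt{D^\sigma_\phi}$ embeds isometrically in a finite dimensional Euclidean space iff one of the following holds.*

*(a) $\sigma=\delta_{1/2}$, and $\phi$ satisfies (2.2) with $\nu$ finitely supported.*

*(b) For some $b>0$, some finite set $\Xi=-\Xi\subset\mathbb R$, and some numbers $c_\xi=c_{-\xi}>0$,*
$$d\sigma(t)=(t(1-t))^{b-1}\sum_{\xi\in\Xi}c_\xi\,e^{i\xi\ell(t)}\,dt, \tag{6.12}$$
*and $\phi$ satisfies (5.11), with the same $b$ and with $\rho$ finitely supported.*

The main step is a statement about two positive random variables whose sum is independent of their ratio. Lukacs [10] showed that if the two are also independent and nondegenerate, then they are gamma distributed. For identically distributed variables, independence means that the form (4.7) has rank one. We need every finite rank.

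**Lemma 5** *Let $\sigma\ne\delta_{1/2}$ be a weight with no endpoint atoms, and let $\mu$ be a nonzero finite positive measure on $(0,\infty)$. If $Q_\mu$ is positive semidefinite and of finite rank, then $\sigma$ has the form (6.12), and*
$$d\mu(r)=r^{2b-1}\sum_{j=1}^Ja_je^{-\theta_jr}\,dr,\qquad a_j,\theta_j>0. \tag{6.13}$$

*Proof.* For real bounded Borel functions, write $Q_\mu(f_1,f_2)=\langle W(f_1),W(f_2)\rangle$, with $W$ a linear map into $\mathbb R^N$.

*Step 1: a scaling limit.* For $L>0$, let $h(L)=\int r^2e^{-Lr}d\mu(r)$. The Cauchy-Schwarz inequality for $Q_\mu$, applied to $ue^{-Lu}$ and $u^2e^{-Lu}$, gives
$$hh''\ge(1+\kappa')h'^2,\qquad \kappa'=\frac{s_1}{4s_2}-1>0.$$
So $h^{-\kappa'}$ is positive and concave on $(0,\infty)$, and hence $h(L/2)\le2^{1/\kappa'}h(L)$.

Let $X_L$ be the random variable $Lr$ under the probability measure $r^2e^{-Lr}d\mu(r)/h(L)$. Then $E\,e^{X_L/2}\le2^{1/\kappa'}$ and $E\,X_L=-Lh'(L)/h(L)$. Since $h(L)=O(L^{-2})$, this mean is at least $1$ along a sequence $L_n\to\infty$. Along a subsequence, $X_{L_n}$ converges in distribution to a variable of mean at least $1$.

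Let $\mu_n$ be the image of $\mu$ under $r\mapsto L_nr$, divided by $Z_n^2=L_n^2h(L_n)$. The law of $X_{L_n}$ is $r^2e^{-r}\mu_n$. So $\mu_n$ converges vaguely on $(0,\infty)$ to a nonzero Radon measure $\mu_\infty$.

Put $W_n(f)=W(f(L_n\,\cdot))/Z_n$. For $f_1,f_2\in C_c(0,\infty)$,
$$\langle W_n(f_1),W_n(f_2)\rangle=Q_{\mu_n}(f_1,f_2)\longrightarrow Q_{\mu_\infty}(f_1,f_2).$$
For $f$ supported in a compact set $E$, we have $|W_n(f)|\le C_E\|f\|_\infty$. After passing to a subsequence, $W_n(f)$ converges in $\mathbb R^N$ for every $f\in C_c(0,\infty)$, and $\epsilon_n=L_n/L_{n+1}\to0$. The form $Q_{\mu_\infty}$ is positive semidefinite, of rank at most $N$.

*Step 2: the limit is a power.* Because the vectors $W_n(f)$ themselves converge, we may mix two scales:
$$\langle W_n(f_1),W_{n+1}(f_2)\rangle\longrightarrow Q_{\mu_\infty}(f_1,f_2).$$
Equivalently, $m_n\to m_\infty$ vaguely on $(0,\infty)^2$. Here $m_n$ is the image of $\mu\otimes\sigma/(Z_nZ_{n+1})$ under $(u,v)=(L_n(1-t)r,\ L_{n+1}tr)$, and $m_\infty$ is the image of $\mu_\infty\otimes\sigma$ under $(u,v)=((1-t)r,\ tr)$. Under $m_n$,
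$$u+\epsilon_nv=L_nr,\qquad \frac vu=\frac{t}{\epsilon_n(1-t)}.$$
This has two consequences.

First, since $m_\infty\ne0$, the measures $m_n$ eventually give mass to a fixed compact set. So $\operatorname{supp}\sigma$ contains positive numbers tending to $0$.

Second, the bilinear form $\int\chi_1(u+\epsilon_nv)\chi_2(v/u)\,dm_n$ on $C_c(0,\infty)$ has rank at most one. Its integrands converge uniformly, with supports in a fixed compact set. Hence
$$\int\chi_1(u)\chi_2(v/u)\,dm_\infty=\int\chi_2\Big(\frac t{1-t}\Big)\Big[\int\chi_1((1-t)r)\,d\mu_\infty(r)\Big]d\sigma(t)$$
also has rank at most one. Concentrating $\chi_2$ near a point shows that the dilates of $\mu_\infty$ by the factors $1-t$, for $t\in(0,1)\cap\operatorname{supp}\sigma$, are all proportional.

The dilations that multiply $\mu_\infty$ by a constant form a closed subgroup of $(0,\infty)$. By the two consequences, this subgroup contains ratios $(1-t)/(1-t')\ne1$ arbitrarily close to $1$, so it is the whole group. The constant is a continuous character of the group, hence a power. By uniqueness of Haar measure, $d\mu_\infty=Cr^{2b-1}dr$ for some real $b$.

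*Step 3: the weight.* Let $\tau$ be the image of $(t(1-t))^{-b}\sigma$ under $\ell$. For $f_j(u)=u^{-b}F_j(\log u)$ with $F_j\in C_c^\infty(\mathbb R)$,
$$Q_{\mu_\infty}(f_1,f_2)=C\iint F_1(a+s)\overline{F_2(a)}\,da\,d\tau(s).$$
So $\tau$ is a positive definite distribution. By the Bochner-Schwartz theorem, it is the Fourier transform of a positive measure $\omega$, and the form equals $C\int\hat F_1\overline{\hat F_2}\,d\omega$. Finite rank forces $\omega$ to have finite support.

Thus $\tau$ has a density $\sum_{\xi\in\Xi}c_\xi e^{i\xi s}$ with $c_\xi=c_{-\xi}>0$, which is (6.12). This density is nonnegative and nonzero, so its mean $c_0$ is positive and $\tau$ has infinite mass. Since $\sigma$ is finite, $b>0$.

*Step 4: the measure.* Let $\alpha=r^{1-2b}\mu$. For $F\in C_c^\infty(0,\infty)$, write $F^\xi(u)=u^{i\xi}F(u)$. Substituting (6.12) in (4.7) gives
$$Q_\mu(u^{1-b}F_1,\,u^{1-b}F_2)=\sum_{\xi\in\Xi}c_\xi\int\big(F_1^\xi*\overline{F_2^\xi}\big)\,d\alpha. \tag{6.14}$$
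The null space of this form has finite codimension. If $F$ belongs to it, then
$$\sum_{\xi\in\Xi}c_\xi\,u^{i\xi}B_\xi(u)=0\quad(u>0),\qquad\text{where } B_\xi(u)=\int\overline{F^\xi(r-u)}\,d\alpha(r).$$

The functions $B_\xi$ are smooth near $u=0$, and we claim that they all vanish there to infinite order. Otherwise, let $n$ be the least order at which one of them has a nonzero derivative. Dividing by $u^n$ would give a nonzero trigonometric polynomial in $\log u$ that tends to $0$ as $u\to0$, which is impossible.

In particular, $\langle\alpha^{(n)},\overline F\rangle=B_0^{(n)}(0)=0$ for all $n$. So the distributional derivatives of $\alpha$ span a finite dimensional space, and $\alpha$ solves a linear differential equation with constant coefficients. It therefore has an exponential polynomial density. We may write $\alpha(u+v)=\sum_{j,k}S_{jk}e_j(u)e_k(v)$, with linearly independent real exponential polynomials $e_j$.

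The argument used for the $B_\xi$ also shows that the functions $u^{i\xi}e_j(u)$ are linearly independent. So we can choose $F$ with arbitrary values $z_j=\int Fe_j\,du$, and with $\int F^\xi e_j\,du=0$ for all $\xi\ne0$. Then (6.14) gives $c_0\sum_{j,k} S_{jk}z_j\bar z_k\ge0$.

Hence $\alpha(u+v)$ is PD and of finite rank. By the Bernstein-Widder theorem, $\alpha$ is the Laplace transform of a positive measure, and finite rank makes this measure finitely supported. The exponents $\theta_j$ are positive because $\mu$ is finite. ∎

*Proof of Theorem 7.* In case (a), $K(x,y)=A+\sum_r\nu(\{r\})\,rr^Te^{\langle x,r\rangle/2}e^{\langle y,r\rangle/2}$ is PD and of finite rank. In case (b), (5.10) shows that $K$ is PD, of rank at most $\operatorname{rank}A+|\Xi|\,|\operatorname{supp}\rho|$. Lemma 2 gives the embeddings.

Conversely, suppose that there is a finite dimensional embedding. By Theorems 3 and 4, $\sigma((0,1))>0$, (2.2) holds with $\nu\ne0$, and $Q=Q_{\mu_\phi}$ is positive semidefinite. The kernel
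$$\operatorname{tr}K(x,y)=\iint e^{\langle(1-t)x+ty,\,r\rangle}\,d\mu_\phi(r)\,d\sigma(t)$$
has finite rank. Its large minors vanish for real arguments, and so also for imaginary ones. Thus $Q$ has finite rank on trigonometric polynomials. These are dense in $L^2$ of any finite measure, so $Q$ has finite rank.

For Borel cones $C,C'\subseteq\mathbb R^d\setminus\{0\}$, we have $Q(1_C,1_{C'})=\sigma((0,1))\,\mu_\phi(C\cap C')$. Hence $\nu$ is carried by finitely many rays. Identify a ray of positive mass with $(0,\infty)$, and let $\mu$ be the restriction of $\mu_\phi$ to it. On functions $f$ supported on this ray, $Q$ involves only $\mu$ and the restriction $\sigma^\circ$ of $\sigma$ to $(0,1)$. Moreover $Q(f,1_{\{0\}})=\sigma(\{0\})\int f\,d\mu$, so
$$Q(f,f)=0\quad\Longrightarrow\quad\sigma(\{0\})\int f\,d\mu=0. \tag{6.15}$$

Suppose that $\sigma^\circ$ is concentrated at $1/2$. Then $Q(f,f)$ is a positive multiple of $\int|f(r/2)|^2d\mu$, so $\mu$ has finite support. Applying (6.15) to the indicator of its largest atom gives $\sigma(\{0\})=0$. This is case (a).

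Otherwise Lemma 5 applies to the normalization of $\sigma^\circ$, and $\mu$ has the form (6.13). By (6.14), a test function $f$ has $Q(f,f)=0$ if it integrates to zero against all the functions $u^{b-1+i\xi}e^{-\theta_ju}$. Since $b>0$, comparison as $u\to\infty$ shows that the density (6.13) is not in their span. So some such $f$ has $\int f\,d\mu\ne0$, and (6.15) again gives $\sigma(\{0\})=0$.

The exponent $b$ is determined by the behavior of $\sigma$ near $0$, so it is the same on all rays. On the ray with unit vector $w$, a term $r^{2b-1}e^{-\theta r}dr$ contributes to (2.2) a positive multiple of $\lambda\lambda^T(1-\langle\lambda,x\rangle)^{-2b}$, where $\lambda=w/\theta$. Convergence on $\Theta$ forces $\lambda\in\Theta^\circ$. This is case (b). ∎

**Example 5** Take $\phi(x)=x\log x$, and let $\sigma$ have density proportional to $(1+\cos\xi\ell(t))/\sqrt{t(1-t)}$, with $\xi\neq0$. Then, for positive constants $c$ and $c'$,
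$$D^\sigma_\phi(x,y)=c\,(\sqrt x-\sqrt y)^2+c'\,\big|x^{1/2+i\xi}-y^{1/2+i\xi}\big|^2 .$$
The half-line is embedded in $\mathbb R^3$ as one of the spirals studied by Fuglede [8]. By Theorem 7(a), the Jensen-Shannon divergence, which has the same generator, needs infinitely many dimensions.

## 7 Conclusion

We have shown that the link between symmetrized Bregman divergences and infinite divisibility does not depend on the midpoint. Every Hilbertian average of skew Jensen divergences comes from an infinitely divisible cumulant, and the midpoint is the only weight that serves all of them. Other weights offer new metrics for smaller classes of generators, and beta-type weights give exact finite dimensional features for generators such as $x\log x$ and $-\log x$.

Two questions remain. We do not know whether Theorem 3(i), which concerns the triangle inequality alone, holds for $d\ge2$. We have also not classified linear symmetrizations that are not averages of skew Jensen divergences. These can behave differently: for $\phi(x)=x^4$, which is not an infinitely divisible cumulant, $(x-y)^2\phi''(\frac{x+y}2)=3(x^2-y^2)^2$ is Hilbertian.
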